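# Dynamic Pricing in Smart Grids under Rational Thresholds: Tight Bounds for Peak Demand and for Matching Demand to Supply

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pricing algorithms for deferrable loads usually take the consumers' thresholds as fixed, although optimal thresholds depend on the pricing algorithm. We determine what this dependence costs. An operator commits to a random process of prices in $[0,1]$. Price-taking consumers with windows of at most $N$ periods use the optimal thresholds for that process, up to worst-case errors of size $\delta\le 1/4$ to which the prices do not react. For known jobs over $K\ge N\ge3$ periods, the best expected peak exceeds the fixed-threshold optimum by a factor $\Theta(\min\{N,1+\sqrt{\delta KN}\})$ on the worst instance. If a capacity must hold with certainty and thresholds are exact, random prices do no better than day-ahead prices. For matching demand to supply with bounded second moments, every fixed-threshold policy can be reproduced with additional mean squared error $O(\delta N)$, and this order is optimal. For constant arrivals, equal supply and $\delta N\le1/12$, we find the optimal error up to a constant factor for every deadline profile. This last bound also holds for random errors and prices that react to past consumption.

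## I. Introduction

Many electric loads need energy by a deadline but are otherwise free to wait. Dynamic pricing tries to use this freedom through one broadcast price. Almahmoud, Crandall, Elbassioni, Nguyen, and Roozbehani [1] formulated two problems of this kind: minimizing the peak demand and matching demand to supply. Their consumers buy once the price falls to a threshold that depends on the time left, and the operator optimizes against these thresholds.

A threshold, however, is the price that a consumer expects to pay if she waits. When the operator changes its pricing, this expectation changes. The operator needs different deadlines to have different thresholds, since otherwise consumers move as a herd. But two deadlines have different optimal thresholds only if the more patient consumer sometimes waits past the earlier deadline. Smooth operation can therefore remove the differences on which control relies.

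In this work, we ask how much of the fixed-threshold performance survives when the thresholds are optimal for the prices actually used. We answer this question up to constant factors, in the worst case, for both problems. Our algorithms steer consumers by announcing how long a rare price spike would last. Our lower bounds show that the resulting disruptions cannot be avoided.

## II. Literature Review

### A. Threshold Policies

Roozbehani et al. [2] derived threshold policies from optimal stopping against exogenous prices, and Ohannessian et al. [3] estimated the aggregate response. For fixed thresholds, Almahmoud et al. [1] gave heuristics, as well as exact algorithms that are exponential in $N$. Materassi, Roozbehani, and Dahleh [4] let thresholds and market prices determine each other, and studied the existence of equilibrium price distributions. Huang, Roozbehani, and Dahleh [5] found a trade-off between efficiency and demand spikes in markets with deadline loads. We instead optimize over the price process.

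### B. Pricing for Forward-Looking Consumers

Borgs et al. [6] computed optimal preannounced prices under capacity constraints when each consumer picks the cheapest period of her window. Besbes and Lobel [7] studied cyclic prices for such consumers, and Chawla et al. [8] studied time-of-use prices with random demand. Dilmé and Garrett [9] showed that random discounts can maximize revenue. Kruse and Strack [10] characterized the stopping rules that transfers can induce for a privately informed agent.

The idea of separating consumers by a risk of shortage underlies the priority service of Chao and Wilson [11]. It also appears in the deadline-differentiated contracts of Bitar and Xu [12], whose prices are proportional to shortfall probabilities. Both works use a menu of contracts and direct dispatch, while we use one price per period.

### C. Our Contribution

Let $\delta$ be the threshold error as a fraction of the price range. Under the assumptions of Section III, we prove the following.

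- **Peak demand.** For known jobs, the worst-case ratio of the best expected peak to the fixed-threshold optimum is $\Theta(\min\{N,1+\sqrt{\delta KN}\})$ (Theorems 3 and 4). The ratio is $\Theta(N)$ for day-ahead prices, and also for peak guarantees that hold with certainty (Theorems 4 and 5).
- **Matching demand to supply.** Every fixed-threshold policy can be reproduced with additional error $O(\delta NQ^2)$, where $Q$ bounds the scale of demand and supply (Theorem 7). This order is optimal (Theorem 10).
- **Individual instances.** For constant arrivals, equal supply and $\delta N\le1/12$, the optimal error is $\Theta(\delta H)$ for an explicit function $H$ of the deadline profile. This holds even with feedback (Theorems 10 and 11). For a common window and a simple random supply, the optimal error is $\Theta(1/N+\delta N)$, so flexibility beyond $N\approx\delta^{-1/2}$ is harmful (Theorem 12).

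To our knowledge, no earlier work gives tight bounds for either problem over random price processes with rational thresholds.

## III. System Model

### A. Fixed Thresholds

Time is $k=1,2,\dots$, and $N\ge2$. A job $(r,d)$ has a release time $r$, a deadline $d\in[r,r+N-1]$, and a nonnegative demand. It consumes its whole demand in one period of its window $[r,d]$. The total consumption in period $k$ is $u_k$.

In [1], thresholds increase as the deadline approaches. Choosing a price thus amounts to choosing a *cutoff* $h_k\in[k,k+N-1]$: the pending jobs with $d\le h_k$ consume, and the others wait. A *fixed-threshold policy* is any rule for choosing cutoffs.

### B. Rational Thresholds

A *scheme* consists of a filtration $(\mathcal F_k)$ of public information and adapted prices $\lambda_k\in[0,1]$. The information may include forecasts and announcements. A *day-ahead* scheme has deterministic prices. Set $\theta_d(d)=\infty$ and

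$$V_k(d)=\min\{\lambda_k,\theta_k(d)\}\quad(k\le d),\qquad \theta_k(d)=E[V_{k+1}(d)\mid\mathcal F_k]\quad(k<d).$$

We use the standard facts of finite-horizon optimal stopping [13]. The value $V_k(d)$ is the least conditional expected price over stopping times in $[k,d]$. It is optimal to stop at the first $j$ with $\lambda_j\le\theta_j(d)$, and $V_j(d)$ is a martingale up to that time. In particular, $V_k(d)$ and $\theta_k(d)$ are nonincreasing in $d$.

Fix $0<\delta\le1/4$. A *$\delta$-response* is any adapted behavior in which a pending job consumes if $\lambda_k\le\theta_k(d)-\delta$ and waits if $\lambda_k\ge\theta_k(d)+\delta$. The tolerance accounts for forecast errors and small unknown timing preferences. Each of the following rules is permitted in any period, and each is described by a cutoff:

- *exact:* consume if and only if $\lambda_k\le\theta_k(d)$;
- *lazy:* consume if and only if $\lambda_k\le\theta_k(d)-\delta$;
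- *eager:* consume if and only if $\lambda_k<\theta_k(d)+\delta$.

### C. Problem Formulation

In peak-demand minimization, the jobs are known and their windows lie in $[1,K]$. The cost is $E[\max_k u_k]$. In matching demand to a supply $S_k\ge0$, the jobs and the supply may be random. The cost is

$$\mathrm{MSE}=\limsup_{K\to\infty}\frac1K\sum_{k=1}^KE(u_k-S_k)^2 .$$

In both problems, the *guarantee* of a scheme is the supremum of its cost over $\delta$-responses. We write $\mathrm{MSE}_\delta$ for the infimum of the guarantees in the second problem.

### D. Assumptions

Consumers are risk-neutral price takers who know the scheme, and the operator commits to it. Prices may depend on arrivals, supply and coin flips, but the scheme is fixed before the response is chosen. Theorem 11 treats prices that react to the consumers' errors.

### E. Implementable Cutoffs

**Lemma 1.** *Let $k\le d<d'$, and let $T$ be the first $j\ge k$ with $\lambda_j\le\theta_j(d')$. Then $V_k(d)-V_k(d')\le \Pr(T>d\mid\mathcal F_k)$.*

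*Proof.* A job with deadline $d$ can stop at $\min\{T,d\}$. It then pays $\lambda_T$ if $T\le d$, and at most $\lambda_T+1$ otherwise. ∎

For exact thresholds, this is the only obstruction.

**Theorem 2.** *Let $h_k\in[k,K]$, $k\le K$, be adapted cutoffs. There are adapted prices whose exact response has these cutoffs, among all deadlines up to $K$, if and only if for all $k<d<K$,*

$$\Pr(h_j\le d\text{ for all }k<j\le d\mid\mathcal F_k)>0\quad\text{almost surely on }\{h_k=d\}.$$

*Proof.* If the exact cutoff is $d$, then $\theta_k(d)\ge\lambda_k>\theta_k(d+1)$. Lemma 1 at time $k+1$ gives the condition.

Conversely, define prices in $[0,1)$ backwards from $\lambda_K=0$. If $h_k=k$, set $\lambda_k=(1+\theta_k(k+1))/2$. If $h_k=d>k$, set $\lambda_k=\theta_k(d)$. It remains to show that $\theta_k(d)>\theta_k(d+1)$ when $d<K$. Let $T$ be the first $j>k$ with $h_j\ge d$. By induction and the martingale property,

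$$\theta_k(d)-\theta_k(d+1)=E[V_T(d)-V_T(d+1)\mid\mathcal F_k].$$

The integrand is nonnegative, and it is positive when $h_T=d$. The condition gives that event positive probability. ∎

## IV. Peak-Demand Minimization

### A. Algorithm Description

The input is a fixed-threshold schedule with peak $P$, called the *reference*. We truncate its cutoffs at $K$.

Let $b=\lceil\sqrt{\delta KN}\rceil$. Block $i$ consists of the periods in $((i-1)b,ib]\cap[1,K]$. If $ib\le K$, period $ib$ is called *sale $i$*. Let $R_i$ be the set of jobs pending in the reference after period $ib$. Let $g_i$ be the largest $g\le K$ such that the jobs of $R_i$ with deadline at most $g$ have total demand at most $2bP$.

After each sale $i$, an *alarm* is announced with probability $2\delta$, unless one has already occurred. The price is then $1$ through period $g_i$, and $0$ forever after. Without an alarm, the price is $1$ outside sales, and the price at sale $i$ is

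$$\lambda_{ib}=\theta_{ib}(g_i+1)+\delta .$$

These prices are computed backwards in polynomial time.

**Theorem 3.** *The guarantee of this scheme is at most $P\cdot\min\{2N,\ 4+8\sqrt{\delta KN}\}$.*

*Proof.* The reference serves all jobs whose windows contain a given period within $2N-1$ periods. Hence $u_k\le 2NP$ under any behavior.

First, we determine the response before an alarm. An alarm after sale $i$ gives value $0$ to deadline $g_i+1$, so $\delta\le\lambda_{ib}\le1-\delta$. If $g_i>ib$, the alarm gives value $1$ to deadline $g_i$. Therefore

$$\theta_{ib}(g_i)\ge\theta_{ib}(g_i+1)+2\delta=\lambda_{ib}+\delta.$$

Thus every $\delta$-response has cutoff $g_i$ at sale $i$. Outside sales, a job with a later sale in its window has threshold at most $1-\delta$, and waits.

Let $\mu_i$ be the largest reference cutoff in block $i$. The reference serves the jobs of $R_{i-1}$ with deadline at most $\mu_i$ during block $i$. Their demand is at most $bP$, so

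$$g_{i-1}\ge\mu_i.\tag{1}$$

In particular, sale $i-1$ serves all pending jobs with deadlines in block $i$. A job that consumes outside a sale therefore has its window inside one block. Such jobs have demand at most $bP$ per block.

Next, consider the jobs that consume at sale $i$. Those in $R_i$ have demand at most $2bP$. Each other job was served by the reference in some block $j\le i$, and its deadline $d$ satisfies

$$g_\ell<d\le g_i\qquad(j\le\ell<i).\tag{2}$$

We claim that at most two blocks $j$ occur. Take two such jobs, with blocks $j<j'$ and deadlines $d,d'$. By (2), the jobs of $R_{j'-1}$ with deadline at most $d$ have demand above $2bP$. Hence those with deadline in $(\mu_{j'},d]\subseteq(d',d]$ have demand above $bP$. The reference does not serve them in block $j'$. Nor does it serve them in a block $\ell\in(j',i]$, since $\mu_\ell\le g_{\ell-1}<d'$ by (1) and (2). So $R_i$ has demand above $bP$ with deadlines in $(d',d]$. Three blocks would give two disjoint intervals of this kind, both ending by $g_i$. This contradicts the definition of $g_i$.

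The peak before an alarm is thus at most $4bP$. An alarm has probability at most $2\delta K/b$. The expected peak is at most $4bP+4\delta KNP/b$, which proves the bound. ∎

### B. Lower Bound

**Theorem 4.** *For all $K\ge N\ge3$, there is an instance with unit demands and fixed-threshold optimum $1$ on which every scheme has guarantee at least*

$$\max\Big\{1,\ \tfrac1{25}\min\{N,\sqrt{\delta KN}\}\Big\}.$$

*On this instance, every day-ahead scheme has peak at least $\lfloor N/3\rfloor$ under the exact response.*

*Proof.* Let $m=\lfloor N/3\rfloor\ge N/5$. A gadget on $3m$ periods has $m$ jobs $(1,d)$ of type A, for $2m<d\le3m$. It also has $m$ jobs $(r,3m)$ of type B, for $m<r\le2m$. The cutoffs $\min\{2m+k,3m\}$ give peak $1$. The instance consists of $J=\lfloor K/(3m)\rfloor\ge K/(6m)$ consecutive gadgets. Within a gadget, we use its local time.

Let $\Pi\ge1$ be the guarantee of a scheme. We may assume $\Pi\le m/4$, since otherwise $\Pi\ge N/20$. Let $B_j$ be the event that $\lambda_k>\theta_k(3m)$ for all $k\le2m$ in gadget $j$. On $B_j$, all its type B jobs consume together under the exact response. Hence $\Pr(\bigcup_jB_j)\le\Pi/m\le1/4$.

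It follows that for some $j$, the event $G$ that none of $B_1,\dots,B_{j-1}$ occurs satisfies $\Pr(G)\ge3/4$ and $\Pr(G\cap B_j)\le\Pi/(mJ)$. The event $G$ is known when gadget $j$ starts. In that gadget, Lemma 1 gives

$$E[(V_1(2m+1)-V_1(3m))\mathbf 1_G]\le\Pi/(mJ).$$

Let $q=\lceil4\Pi\rceil\le\min\{m,5\Pi\}$. The type A jobs contain at least $m/(2q)$ disjoint groups of $q$ consecutive deadlines. By monotonicity, some group $[d,d']$ has

$$E[(V_1(d)-V_1(d'))\mathbf 1_G]\le10\Pi^2/(m^2J).\tag{3}$$

Let $\sigma$ be the exact stopping time of job $(1,d)$. Use the eager rule at $\sigma$, and the exact rule elsewhere. The whole group is pending at $\sigma$. It consumes together unless $V_\sigma(d)-V_\sigma(d')\ge\delta$. Both values are martingales up to $\sigma$, so (3) and Markov's inequality give

$$\Pi\ge q\Big(\frac34-\frac{10\Pi^2}{\delta m^2J}\Big).$$

Since $q\ge4\Pi$, we obtain $\Pi^2\ge\delta m^2J/20\ge\delta KN/600$, as required.

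For day-ahead prices, either $B_1$ holds, or Lemma 1 gives $V_1(2m+1)=V_1(3m)$. In the first case all type B jobs of gadget 1 consume together. In the second case all its type A jobs do. ∎

### C. Hard Capacities

The scheme of Theorem 3 accepts a risk of a large peak. Every improvement over day-ahead prices must accept such a risk.

**Theorem 5.** *Fix known jobs with windows in $[1,K]$, and capacities $c_k$. If the exact response to some scheme satisfies $u_k\le c_k$ for all $k$ almost surely, then so does the exact response to a day-ahead scheme with distinct prices.*

*Proof.* We use induction on the length of an interval $[a,z]$ containing all windows. The empty interval is trivial. Conditioning on an event in $\mathcal F_a$ does not change the thresholds from time $a$ on. We may therefore assume that $h=\max\{d\le z:\lambda_a\le\theta_a(d)\}$ is constant. Split the jobs into three classes.

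1. The jobs with $r=a$ and $d\le h$ consume at $a$, so their demand is at most $c_a$.
2. The jobs with windows in $[a+1,h]$ respect the capacities on their own. Induction gives distinct prices on $[a+1,h]$ for them.
3. The remaining jobs have $d>h$. If there are any, deadline $h+1$ waits through period $h$ with positive probability. This is immediate if $h=a$. Otherwise it follows from $\theta_a(h)>\theta_a(h+1)$ and Lemma 1. On this event, which lies in $\mathcal F_h$, these jobs act as if released at $\max\{r,h+1\}$. Induction gives distinct prices on $[h+1,z]$ for the delayed jobs.

Rescale the two price sequences, preserving the order within each. Place all prices on $[h+1,z]$ below $\lambda_a$, and all prices on $[a+1,h]$ above it. Each job picks the cheapest period of its window. The three classes then consume in disjoint intervals, as prescribed. ∎

Consequently, the least peak that can be promised with certainty under exact thresholds is $F(1,K)$, where $F$ is zero on empty intervals and

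$$F(a,z)=\min_{a\le k\le z}\max\{w(a,k,z),\,F(a,k-1),\,F(k+1,z)\}.$$

Here $w(a,k,z)$ is the demand of the jobs with $a\le r\le k\le d\le z$. The recursion splits at the cheapest period, as in [6], and takes $O(K^3)$ operations using prefix sums. By Theorem 4, its value can be $\lfloor N/3\rfloor$ times the fixed-threshold optimum.

## V. Matching Demand to Supply: The Algorithm

Let $Q_k$ be the maximum of three quantities: the supply $S_k$, the demand released at $k$, and the largest total demand sharing one deadline in $[k,k+N-1]$. We assume that $E[Q_k^2]\le Q^2$ for all $k$. This allows Poisson arrivals.

The input is a reference policy with cutoffs $h^*_k$, loads $u^*_k$ and error $\mathrm{MSE}^*$. Our scheme uses and publishes the same information as the reference. In particular, it is causal if the reference is.

### A. Algorithm Description

Assume for now that $\delta N\le1/12$. After each period, flip an independent coin with heads probability $4\delta$, and reveal it in the next period. We first define target cutoffs $h_k$. There are four kinds of periods, starting with follow periods.

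- In a *follow* period, $h_k=h_k^*$.
- A *ramp* lasts $N-1$ periods. In its $t$-th period, $h_k=k+t-1$.
- A completed ramp leads to one *reset* period, with $h_k=\infty$. Follow periods then resume.
- Follow and ramp periods are called *ordinary*. Heads after an ordinary period $k$ interrupts the current activity. The periods $j=k+1,\dots,h_k$, if any, are *spike* periods with $h_j=j$. A new ramp starts at $h_k+1$.

For ordinary $k$, let $T_k$ be the first later period with a larger cutoff. Then $T_k\le h_k+1$. Also, $T_k$ is not a spike period, since the ordinary period that launched the spike would lie in $[k,T_k)$ and have cutoff at least $T_k>h_k$. Define $L_k=0$ at resets, and $L_k=1+L_{T_k}$ at ordinary periods. The prices are

$$\lambda_k=\begin{cases}\delta\,E[L_k\mid\mathcal F_k]&\text{in ordinary and reset periods,}\\ 1-\delta t&\text{in the $t$-th period of a spike.}\end{cases}$$

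**Lemma 6.** *These prices lie in $[0,1]$, and every $\delta$-response follows the target cutoffs.*

*Proof.* The chain $k,T_k,T_{T_k},\dots$ cannot skip a reset. So $L_k$ is at most the number of ordinary periods from $k$ to the next reset. In expectation, at most $1/(4\delta)$ of these are follow periods. Each ramp is completed with probability at least $1-4\delta N\ge2/3$, so ramps contribute at most $3N/2$. Ordinary prices therefore lie in $[\delta,3/8]$, and they satisfy

$$\lambda_k=\delta+E[\lambda_{T_k}\mid\mathcal F_k].\tag{4}$$

Spike prices lie in $[11/12+\delta,\,1-\delta]$.

Let $U_k(d)$ be the conditional expected payment of a job with deadline $d$ that follows the target cutoffs from period $k$. Let $D_k(d)=E[U_{k+1}(d)\mid\mathcal F_k]$ for $d>k$. We prove four facts.

(a) *If $k$ is not a reset, then $D_k(h_k+1)\le\lambda_k-\delta$.* For ordinary $k$, equality holds by (4). A spike period is followed either by a spike price lower by $\delta$, or by an ordinary price.

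(b) *$U_k(d)$, and hence $D_k(d)$, is nonincreasing in $d$.* Deadlines $d$ and $d+1$ both wait until the first period with cutoff at least $d$. Then either both consume, or the cutoff equals $d$ and (a) applies.

(c) *If $k$ is ordinary and $h_k>k$, then $D_k(h_k)\ge\lambda_k+\delta$.* On heads, deadline $h_k$ pays a spike price and deadline $h_k+1$ pays an ordinary price. The difference exceeds $1/2$. Using (b) on tails, we get $D_k(h_k)\ge D_k(h_k+1)+2\delta=\lambda_k+\delta$.

(d) *If $k$ is a reset, then $D_k(d)\ge\lambda_k+\delta$ for $k<d<k+N$.* We have $\lambda_k=0$, and the next $N-1$ periods contain no reset.

Thus, whenever $k<d<k+N$, the target action is better than the other action by at least $\delta$, given target behavior afterwards. Backward induction on $k$, for each fixed $d$, gives $U_k(d)=V_k(d)$ and $D_k(d)=\theta_k(d)$ in this range. The lemma follows. ∎

**Theorem 7.** *Suppose $E[Q_k^2]\le Q^2$ for all $k$. For every fixed-threshold policy and every $\delta\le1/4$, there is a scheme with guarantee at most $\mathrm{MSE}^*+360\,\delta NQ^2$.*

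*Proof.* First, let $\delta N\le1/12$. A reset leaves no job pending. A job that consumes in a follow period has therefore seen only reference cutoffs, so $u_k\le u_k^*$ in follow periods. In any other period, the consuming jobs are either newly released or have one of at most two deadlines, so $u_k\le3Q_k$. In both cases,

$$(u_k-S_k)^2\le(u_k^*-S_k)^2+9Q_k^2.$$

If the preceding $3N$ coins are all tails, then the last $N$ periods are follow periods, and $u_k=u_k^*$. The opposite event has probability at most $12\delta N$ and is independent of $Q_k$. The additional error is thus at most $108\,\delta NQ^2$.

Next, let $\delta N>1/12$ and $\delta\le1/24$. Put $N'=\lfloor1/(12\delta)\rfloor\ge2$ and $b=\lceil N/N'\rceil\le36\delta N$. Run the above scheme on the multiples of $b$, with window bound $N'$ and reference cutoffs $h_i^*=i$. Charge $1$ in all other periods.

Every window contains at most $N'$ multiples of $b$, where prices are at most $1-\delta$. If it contains one, the job behaves as the job $(\lceil r/b\rceil,\lfloor d/b\rfloor)$ does in Lemma 6. Otherwise, its window lies inside one block $((i-1)b,ib]$. The jobs that consume in block $i$ are therefore released in it, or have one of $2b$ deadlines. Their demand is at most $\sum_{k\in\text{block }i}Q_k+2bQ_{ib}$, whose second moment is at most $9b^2Q^2$. Hence $\mathrm{MSE}\le(9b+1)Q^2\le360\,\delta NQ^2$.

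Finally, let $\delta>1/24$, and use any scheme. The demand consumed in $N$ consecutive periods was released within $2N$ periods. So $\mathrm{MSE}\le(4N+1)Q^2\le120\,\delta NQ^2$. ∎

## VI. Matching Demand to Supply: Tight Bounds

We now consider constant arrivals, as in the averaged model of [3]. For each $n\le N$, one *$n$-job* is released in every period. It has a window of $n$ periods and demand $\alpha_n\ge0$. Define

$$\alpha=\sum_n\alpha_n,\qquad \beta_t=\sum_{n>t}\alpha_n,\qquad H=\sum_{t=1}^{N-1}\beta_t^2=\sum_{n,n'}\alpha_n\alpha_{n'}(\min\{n,n'\}-1).$$

Let $H_{\le M}$ and $H_{\ge M}$ denote the last sum with both indices restricted accordingly. Except in Theorem 12, the supply is $S_k=\alpha$. Fixed thresholds then achieve zero error by serving every job on arrival.

### A. The Backlog Must Cycle

Consider a response given by cutoffs, and fix $M\in[2,N]$. Let $x_k^n$ be the number of $n$-jobs that consume at $k$, and write $x_k=x_k^M$. Let $d_k$ be the earliest deadline of an $M$-job that has not consumed before $k$. Then $k\le d_k\le k+M-1$ and $d_{k+1}=d_k+x_k$.

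Call period $k$ *active* if $x_k\ge1$. According to its backlog, call it *empty* if $d_k=k+M-1$, and *full* if $d_k=k$. Period 1 is empty. Time splits into alternating phases. A *filling* phase starts with an empty period and ends just before the next full period. A *draining* phase starts with that full period and ends just before the next empty period.

Let $f$ and $\gamma$ be the expected numbers, per period, of active periods and of completed draining phases. All such rates are limits along a common subsequence of horizons. Since $d_k-k$ falls by at most one per period, a filling phase lasts at least $M-1$ periods. Hence $\gamma\le1/M$.

The *alternating response* is defined as follows. While filling, use the lazy rule. While draining, use the eager rule if $\lambda_k\le\theta_k(d_k)$, and the exact rule otherwise.

**Lemma 8.** *For every scheme, the alternating response satisfies $\gamma\ge\frac25\delta f$. In particular, $1/f\ge\frac25\delta M$.*

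*Proof.* Define the potential $\Phi_k=V_k(d_k)$ while draining, and $\Phi_k=1-V_k(d_k-1)$ while filling. Let $Z_k$ indicate that a phase ends with period $k$. We claim that

$$E[\Phi_{k+1}\mid\mathcal F_k]\le\Phi_k-\delta\mathbf 1\{x_k\ge1\}+(1+\delta)Z_k.\tag{5}$$

Since $\Phi\in[0,1]$, we may assume $Z_k=0$.

While draining, the left side is $\theta_k(d_{k+1})$. If $x_k=0$, the exact rule was used, and this equals $\Phi_k$. If $x_k\ge1$, then $\Phi_k=\lambda_k$. The $M$-job with deadline $d_{k+1}$ was present and waited under the eager rule, so $\theta_k(d_{k+1})\le\lambda_k-\delta$.

While filling, the left side is $1-\theta_k(d_{k+1}-1)$. If $x_k=0$, the claim follows from $\theta_k\ge V_k$. If $x_k\ge1$, the $M$-job with deadline $d_{k+1}-1>k$ consumed under the lazy rule. So $\theta_k(d_{k+1}-1)\ge\lambda_k+\delta\ge V_k(d_k-1)+\delta$.

Summing (5) gives $\delta f\le2(1+\delta)\gamma\le\frac52\gamma$. ∎

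Next, we show that jobs with other window lengths cannot cancel these cycles.

**Lemma 9.** *Every response given by cutoffs satisfies $\mathrm{MSE}\ge\beta_{M-1}^2(1/f-1)$ and $\mathrm{MSE}\ge\gamma H_{\le M}$.*

*Proof.* Suppose a job $(r,d)$ with $r<d$ consumes at $k$. Then so does $(r+1,d)$ if $r<k$, and so does $(k,d-1)$ if $r=k$. Hence $x_k^{n'}\ge1$ implies $x_k^n\ge1$ for $n\le n'$. Since $\sum_{k\le K}x_k^n\le K$, we have for $n\le n'$

$$C_{nn'}:=\sum_{k\le K}(x_k^n-1)(x_k^{n'}-1)\ \ge\ \sum_{k\le K}(x_k^n-1)x_k^{n'},\tag{6}$$

and every term on the right is nonnegative. Moreover, $\sum_{k\le K}(u_k-\alpha)^2=\sum_{n,n'}\alpha_n\alpha_{n'}C_{nn'}$. We may therefore discard any pairs $(n,n')$.

For the first bound, keep the pairs with $n,n'\ge M$. The load of these jobs has long-run mean $\beta_{M-1}$ and vanishes in inactive periods. By the Cauchy–Schwarz inequality, its mean square is at least $\beta_{M-1}^2/f$. The bound follows.

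For the second bound, let $n\le n'\le M$. It suffices to show that each completed draining phase contributes at least $n-1$ to the right side of (6). Let the phase start at $a$. Since $a$ is full, the preceding $M-1$ cutoffs are below $a$. Let $z$ be the first period of the phase with $h_z\ge z+n-1$. It exists because the last period of the phase qualifies.

The $n$-jobs with deadlines $a,\dots,z+n-1$ all consume in $[a,z]$, so

$$\sum_{k=a}^z(x_k^n-1)\ge n-1.$$

Suppose an $n$-job $(r,d)$ consumes in $[a,z]$. Before $r$, the $n'$-job with deadline $d$ sees only cutoffs below $d$. Indeed, $h_j<a$ for $j<a$ in its window, and $h_j<j+n-1<d$ for $a\le j<r$. The two jobs thus consume together. Hence $(x_k^n-1)x_k^{n'}\ge x_k^n-1$ throughout $[a,z]$, which completes the proof. ∎

### B. Constant Supply

**Theorem 10.** *Consider constant arrivals and supply $S_k=\alpha$.*

1. *For every profile $(\alpha_n)$, if $\delta N\le1/12$, then $\delta H/20\le\mathrm{MSE}_\delta\le8\delta H$.*
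2. *If all demand has window $N$, then for every $\delta\le1/4$, we have $\delta(N-1)\alpha^2/5\le\mathrm{MSE}_\delta\le360\,\delta N\alpha^2$.*
3. *If all demand has window $N$, every day-ahead scheme has guarantee at least $\frac{\alpha^2}5\min\{\delta(N-1)^2,\sqrt\delta\,(N-1)\}$.*

*Proof.* For the upper bound in part 1, use the scheme of Section V with $h_k^*=k+N-1$. Follow periods have load $\alpha$. The $t$-th period of a spike has load $\alpha-\beta_t$.

When a ramp starts at $k$, no job with deadline at least $k$ has consumed, so its first load is $\alpha$. Count the reset as step $N$ of the ramp. Step $t\ge2$ serves two new deadlines, with demands $\beta_{t-1}$ and $\beta_{t-2}$. It also serves new jobs with earlier deadlines, with demand $\alpha-\beta_{t-2}$. Its load is thus $\alpha+\beta_{t-1}$. Each heads causes total squared error at most $2H$, so $\mathrm{MSE}\le8\delta H$.

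For the lower bound, assume $H>0$. Take the least $M$ with $H_{\le M}\ge H/4$, so that $M\ge2$. Since $\sqrt H$ is a seminorm of the profile, $H_{\ge M}\ge H/4$. Hence $\beta_{M-1}^2\ge H/(4N)$. Use the alternating response. If $f\ge1/2$, Lemmas 8 and 9 give $\mathrm{MSE}\ge\delta H/20$. Otherwise, Lemma 9 gives $\mathrm{MSE}\ge H/(4N)\ge\delta H/20$.

In part 2, the upper bound is Theorem 7 with $Q=\alpha$. For the lower bound, take $M=N$, and note that $H=(N-1)\alpha^2$. If $f\ge1/2$, then $\mathrm{MSE}\ge\delta H/5$. Otherwise, $\mathrm{MSE}\ge\alpha^2/(2f)\ge\delta N\alpha^2/5$.

For part 3, use the same response. Now $\theta_k(d)=\min_{k<j\le d}\lambda_j$. Let $k$ be an active draining period that does not end its phase, and let $d=d_{k+1}$. Under the eager rule, deadline $d-1$ consumed and deadline $d$ waited. Therefore $\lambda_d\le\lambda_k-\delta<\lambda_j$ for all $k<j<d$. The next active period is thus $d$, which is full.

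By induction, the last period of each draining phase is full, and so its load is $N\alpha$. Hence

$$\mathrm{MSE}\ge\alpha^2\max\{\tfrac25\delta f(N-1)^2,\ 1/f-1\}.$$

If $f\ge1/2$, use the first term. Otherwise, use $1/f-1\ge1/(2f)$ and take the geometric mean of the two terms. ∎

For $\delta\le N^{-2}$, parts 2 and 3 show that random prices improve on day-ahead prices by a factor $\Omega(N)$.

### C. Random Errors and Feedback

The bound in part 1 does not require an adversary. In the *feedback model*, a fair coin $\xi_k$ decides whether all jobs use the lazy or the eager rule in period $k$. This coin is independent of $\mathcal F_k$ and measurable with respect to $\mathcal F_{k+1}$. Prices may thus depend on all past loads. Thresholds are computed from the true law of the resulting prices.

**Theorem 11.** *In the feedback model, with constant arrivals, supply $\alpha$ and $\delta N\le1/12$, the optimal error lies between $\delta H/16$ and $8\delta H$.*

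*Proof.* The upper bound carries over, since the response in Lemma 6 is unique. For the lower bound, choose $M$ as in part 1 of Theorem 10, and define $\Phi_k,Z_k$ as in Lemma 8.

Call period $k$ *regular* if both rules would give $x_k=1$. This event lies in $\mathcal F_k$. In a regular period no phase ends, and the active cases in the proof of Lemma 8 give $E[\Phi_{k+1}\mid\mathcal F_k]\le\Phi_k-\delta$. We claim that in every period

$$E[\Phi_{k+1}-Z_k\mid\mathcal F_k]\le\Phi_k+\delta.$$

This is trivial if both rules end the phase. Otherwise, let $d^-\le d^+$ be the values of $d_{k+1}$ under the lazy and eager rules.

While draining, $\Phi_{k+1}-Z_k\le V_{k+1}(d^-)$ under either rule. Deadline $d^-$ waits under the lazy rule, so $\theta_k(d^-)\le\min\{\theta_k(d_k),\lambda_k+\delta\}\le\Phi_k+\delta$.

While filling, $\Phi_{k+1}-Z_k\le1-V_{k+1}(d^+-1)$ under either rule. Either $d^+=d_k$, or deadline $d^+-1$ consumes under the eager rule. In both cases, $\theta_k(d^+-1)\ge V_k(d_k-1)-\delta$. This proves the claim.

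Let $\iota$ be the rate of irregular periods. Summing the two inequalities gives $\delta(1-2\iota)\le2\gamma$. An irregular period has $x_k\ne1$ with probability at least $1/2$. Since $\sum_{k\le K}x_k\le K$, periods with $x_k\ge2$ are no more frequent than inactive periods. Hence $\iota\le4(1-f)$.

If $f\ge15/16$, then $\gamma\ge\delta/4$, and Lemma 9 gives $\mathrm{MSE}\ge\delta H/16$. Otherwise, it gives $\mathrm{MSE}\ge\beta_{M-1}^2/15\ge H/(60N)\ge\delta H/16$. ∎

### D. Random Supply

**Theorem 12.** *Suppose one unit job with window $N$ arrives in each period, and the $S_k$ are independent and uniform on $\{0,2\}$. The optimal error with fixed thresholds is $\Theta(1/N)$, while $\mathrm{MSE}_\delta=\Theta(1/N+\delta N)$ for all $\delta\le1/4$. Both statements hold whether or not future supply is known.*

*Proof.* Take $M=N$ and $y_k=d_k-k\in[0,N-1]$, so that $y_{k+1}=y_k+x_k-1$. Let the reference serve $S_k$ jobs, unless this takes $y$ out of its range, in which case it serves one. Then $y$ is a symmetric chain with uniform stationary law, and the error is $1/N$. Theorem 7 with $Q=2$ gives the other upper bound.

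For the lower bounds, let $W$ be the simple random walk with steps $S_k-1$. Loads are integers, so over any interval

$$\sum(x_k-S_k)^2\ge\sum|x_k-S_k|\ge|\Delta y-\Delta W|.$$

Over $4N^2$ periods, $|\Delta W|\ge2N$ with probability bounded away from zero. Thus every choice of cutoffs has $\mathrm{MSE}=\Omega(1/N)$.

Now use the alternating response. Lemma 8 applies, since its proof does not involve the supply. Each completed phase has $|\Delta y|=N-1$. It therefore costs at least $(N-1)/2$, unless $|\Delta W|\ge(N-1)/2$.

Mark the successive times at which $W$ has moved by at least $(N-1)/4$ since the previous mark. Each exceptional phase contains a mark. The gaps between marks are independent and identically distributed, with mean at least $(N-1)^2/16$. Consequently,

$$\mathrm{MSE}\ge\gamma(N-1)-8/(N-1).$$

Together with $\mathrm{MSE}=\Omega(1/N)$ and Lemma 8, this gives $\mathrm{MSE}=\Omega(\delta fN)$, which suffices if $f\ge1/4$. If $f<1/4$, the load has mean square at least $1/f$, and the supply has mean square $2$. Then $\mathrm{MSE}\ge(f^{-1/2}-\sqrt2)^2=\Omega(1/f)=\Omega(\delta N)$, by Lemma 8. ∎

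With fixed thresholds, longer windows drive the error in this example to zero. With rational thresholds, the error is $\Omega(\sqrt\delta)$ for every $N$, and this order is attained at $N=\Theta(\delta^{-1/2})$.

## VII. Conclusion

We studied peak-demand minimization and matching demand to supply when the thresholds are optimal, up to an error $\delta$, for the prices in use. The fixed-threshold optimum of [1] can be approached in expectation as $\delta\to0$, but in general only with random prices. In the worst case, the loss is a factor $\Theta(\min\{N,1+\sqrt{\delta KN}\})$ for the peak, and an additive $\Theta(\delta NQ^2)$ for the mean squared error. For known jobs, exact thresholds and hard capacities, random prices give no advantage.

Two questions remain open. When $\delta N>1/12$, we have determined the error for a common window, but not for every deadline profile. Also, our lower bound with feedback covers only the setting of Theorem 11, and we do not know whether feedback can improve the peak.
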